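\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,etoolbox}
\AtEndEnvironment{proof}{\qed}
\newcommand{\Size}[1]{\operatorname{size}(#1)}
\newcommand{\Capy}[1]{\operatorname{cap}(#1)}
\newcommand{\Res}[2]{\operatorname{res}(#1,#2)}
\newcommand{\Sig}{\Sigma_2^p}

\begin{document}

\title{Hospitals/Residents with Sizes: A Complexity Trichotomy for Coalition Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hu and Plaxton recently proved that it is NP-hard to decide whether an instance of \emph{Hospitals/Residents with Sizes} has a coalition-stable assignment. We show that this problem is $\Sig$-complete when sizes and capacities are written in binary. More generally, we determine its complexity under every choice of upper bounds $\rho$, $\eta$, and $c$, finite or infinite, on the resident list lengths, the hospital list lengths, and the capacities. If $(\rho,\eta,c)$ is coordinatewise at least $(3,4,2)$ or at least $(2,5,3)$, then the problem is $\Sig$-complete when $\eta=c=\infty$ and NP-complete otherwise. Under all other bounds, a coalition-stable assignment always exists and can be found in polynomial time. For inseparable couples, that is, for sizes one and two, the same boundary separates NP-completeness from guaranteed existence, and only the lists of the singles count toward $\rho$. In particular, hardness persists when every couple lists just one hospital. We also show that any two distinct fixed sizes suffice for NP-hardness. All of these results hold for unitwise-coalition stability as well.
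\end{abstract}

\section{Introduction}
\label{sec:intro}

In the Hospitals/Residents problem of Gale and Shapley~\cite{GS}, each resident ranks some of the hospitals, each hospital ranks some of the residents, and we seek a stable assignment that respects the hospital capacities. McDermid and Manlove~\cite{MM} introduced \emph{Hospitals/Residents with Sizes} (HRS), in which a resident of size $s$ uses $s$ units of capacity. When all sizes are one or two, the residents are called singles and couples, and the model is known as \emph{Hospitals/Residents with Inseparable Couples} (HRIC).

Sizes give rise to several notions of stability. Under \emph{pair stability}, a resident may displace any set of less preferred residents. McDermid and Manlove~\cite{MM} show that the existence problem for this notion is NP-complete, and that a solution always exists if each hospital lists at most two residents. Under \emph{pair-size stability}, the displacement must not reduce the occupancy of the hospital. A solution then always exists, as shown by Rodr\'{i}guez and Manlove~\cite{RM} and by Balasundaram et al.~\cite{BKLN}. Rodr\'{i}guez and Manlove, working in the more general setting of course allocation, also allow several residents to deviate together. Under their notion of \emph{coalition stability}, a set of residents may displace another set if the hospital prefers every newcomer to every displaced resident and its occupancy does not fall. They prove that testing a given assignment for coalition stability is co-NP-complete, and they leave the existence problem open.

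Hu and Plaxton~\cite{HP} show that a coalition-stable assignment may fail to exist and that deciding existence is NP-hard. Their instances have sizes and capacities at most two, resident lists of length at most three, and hospital lists of length at most four. They extend the result to a stronger notion that they call \emph{unitwise-coalition stability}. Their theorem does not determine the complexity of the general problem, for which the evident upper bound is $\Sig$ rather than NP. Nor does it say what happens when the lists are shorter.

We settle both matters. Let $\rho$, $\eta$, and $c$ be upper bounds on the resident list lengths, the hospital list lengths, and the capacities. Each bound is a positive integer or $\infty$. We call the triple $(\rho,\eta,c)$ \emph{hard} if
\[
(\rho\ge3,\ \eta\ge4,\ c\ge2)\qquad\text{or}\qquad(\rho\ge2,\ \eta\ge5,\ c\ge3).
\]
If the triple is not hard, then a coalition-stable assignment always exists, whatever the sizes, and we can find one in polynomial time. If the triple is hard and $\eta$ or $c$ is finite, then the existence problem is NP-complete. In the remaining case, where $\rho\ge2$ and $\eta=c=\infty$, it is $\Sig$-complete for numbers written in binary.

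For HRIC we obtain a finer classification in which singles and couples have separate list bounds. The bound for couples turns out to be irrelevant. In particular, the theorem of Hu and Plaxton remains true when each couple lists one hospital instead of the two used in their construction, and none of the bounds in $(3,4,2)$ can be lowered on its own unless $\mathrm{P}=\mathrm{NP}$. Balasundaram et al.~\cite{BKLN} prove hardness with one hospital per resident of non-unit size for pair stability and for the first-coalition stability of~\cite{RM}. Finally, we show that the sizes one and two play no special role: any two distinct sizes give NP-hardness with resident lists of length at most two. Section~\ref{sec:prelim} states these results formally.

We now describe the main ideas and their origins. We regard an instance as a Boolean network whose wires record rejections, in the spirit of Mayr and Subramanian~\cite{MS,Sub}. The central gadget is a single hospital whose output vector never equals its input vector. Feeding the outputs back through an AND gate or an OR gate lets us force a chosen wire to be $0$ or $1$. We use two such hospitals. One is taken from the unsolvable instance of Hu and Plaxton, and it needs a resident with three choices. The other is new, and it works with two choices per resident and with any two sizes.

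Completeness for $\Sig$ is known for coalitional stability in markets with cardinal utilities; see Ismaili et al.~\cite{IHZSY} for budget constraints and Kawase and Iwasaki~\cite{KI} for other constraints. In those models a coalition blocks whenever it raises a given utility, so the results do not cover the ordinal notion studied here. Our $\Sig$ reduction has the same outline as one in~\cite{KI}: small hospitals make the existential choices, one large hospital checks the universal condition, and a displaced resident activates an unsolvable gadget.

Our algorithms use deferred acceptance. A hospital often has several ways to choose among its applicants without being blocked. We show that, outside the hard region, it can choose so that it never takes back a resident who may have applied elsewhere. Some of our rules are substitutable in the sense of Kelso and Crawford~\cite{KC}. Others exploit the fact that a resident at the end of its list can safely be taken back, and one depends on the order in which applicants arrive. Kawase and Iwasaki~\cite{KI} also run online rules within deferred acceptance, in their case to obtain approximate stability.

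\section{Preliminaries}
\label{sec:prelim}

In an HRS instance, each resident $r$ has a positive integer size $\Size{r}$ and each hospital $h$ has a positive integer capacity $\Capy{h}$. These numbers are written in binary. Preference lists are strict, and $r$ lists $h$ if and only if $h$ lists $r$. We write lists from best to worst. The size of a set of residents is the sum of the sizes of its members. A set of residents on the list of $h$ is \emph{feasible} for $h$ if its size is at most $\Capy{h}$. An \emph{assignment} $\mu$ gives each hospital $h$ a feasible set $\Res{\mu}{h}$, and these sets are pairwise disjoint. We abbreviate $S\cup\{r\}$ and $S\setminus\{r\}$ as $S+r$ and $S-r$.

It is convenient to define stability one hospital at a time. Let $W$ be a set of residents on the list of $h$, and let $S\subseteq W$ be feasible. We say that the members of $W\setminus S$ are \emph{rejected}. An \emph{exchange} for $(W,S)$ is a pair $(R,R')$ with $\emptyset\ne R\subseteq W\setminus S$ and $R'\subseteq S$ such that
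\begin{enumerate}
\item[(E1)] $h$ prefers every member of $R$ to every member of $R'$,
\item[(E2)] $\Size{R}\ge\Size{R'}$, and
\item[(E3)] $(S\setminus R')\cup R$ is feasible.
\end{enumerate}
If there is no exchange, then $S$ is a \emph{stable choice from $W$}. Two properties of a stable choice are used throughout. It is a maximal feasible subset of $W$, and among the residents of $W$ of any one size, it contains the best ones.

For an assignment $\mu$, let $W_\mu(h)$ be the set of residents on the list of $h$ that are not assigned to a hospital they prefer to $h$. We say that $\mu$ is \emph{coalition-stable} if $\Res{\mu}{h}$ is a stable choice from $W_\mu(h)$ for every $h$. This restates the definition in~\cite{HP,RM}. Until Section~\ref{sec:unitwise}, ``stable'' means ``coalition-stable'', and the \emph{existence problem} asks whether a given instance has a stable assignment.

\begin{theorem}
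\label{thm:hrs}
Consider the HRS instances with resident lists of length at most $\rho$, hospital lists of length at most $\eta$, and capacities at most $c$.
\begin{enumerate}
\item[(a)] If $(\rho,\eta,c)$ is not hard, then every such instance has a stable assignment, and one can be found in polynomial time.
\item[(b)] If $(\rho,\eta,c)$ is hard and $\eta$ or $c$ is finite, then the existence problem is NP-complete.
\item[(c)] If $\rho\ge2$ and $\eta=c=\infty$, then the existence problem is $\Sig$-complete.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:hric}
Let $1\le\rho'\le\infty$. Consider the HRIC instances in which singles, couples, and hospitals have lists of length at most $\rho$, $\rho'$, and $\eta$, respectively, and capacities are at most $c$. If $(\rho,\eta,c)$ is hard, then the existence problem is NP-complete. Otherwise, every such instance has a stable assignment, and one can be found in polynomial time.
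\end{theorem}

\begin{theorem}
\label{thm:sizes}
Fix positive integers $p<q$. The existence problem is NP-complete for instances with sizes in $\{p,q\}$ in which each resident of size $p$ lists at most two hospitals, each resident of size $q$ lists one hospital, and each hospital lists at most $2\lceil q/p\rceil+1$ residents.
\end{theorem}

The next lemma supplies all of the membership claims in these theorems.

\begin{lemma}
\label{lem:member}
The existence problem belongs to $\Sig$. It belongs to NP if the hospital list lengths, the capacities, or the sizes are bounded by a constant.
\end{lemma}
\begin{proof}
Assignments and exchanges have polynomial length and can be checked in polynomial time, which gives membership in $\Sig$. If the hospital list lengths or the capacities are bounded, then so are $|R|$ and $|R'|$ in any exchange, and we can enumerate all candidates. If the sizes are bounded, consider each way of cutting the list of a hospital into a prefix and a suffix. Dynamic programming gives all possible sizes of a set $R$ of rejected residents in the prefix and of a set $R'$ of chosen residents in the suffix. We test (E2) and (E3) for each pair of sizes.
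\end{proof}

A \emph{wire} is a triple $(r,h,h')$ such that $h'$ immediately follows $h$ on the list of $r$. It is an \emph{output} of $h$ and an \emph{input} of $h'$. A \emph{labeling} $\lambda$ gives each wire a value in $\{0,1\}$. Let $F(h)$ be the set of residents that rank $h$ first, and let $W_\lambda(h)$ consist of $F(h)$ and the residents of the inputs of $h$ with value $1$. We say that $\lambda$ is \emph{consistent at $h$} if there is a stable choice $S$ from $W_\lambda(h)$ such that each output of $h$ has value $1$ exactly when its resident belongs to $W_\lambda(h)\setminus S$.

\begin{lemma}
\label{lem:label}
An instance has a stable assignment if and only if some labeling is consistent at every hospital. Moreover, the stable choices that witness the consistency of such a labeling form a stable assignment.
\end{lemma}
\begin{proof}
Given a stable assignment $\mu$, give $(r,h,h')$ the value $1$ exactly when $r\in W_\mu(h')$. Then $W_\lambda=W_\mu$. Since $r\in W_\mu(h')$ is equivalent to $r\in W_\mu(h)\setminus\Res{\mu}{h}$, the labeling is consistent everywhere.

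Conversely, let $S_h$ witness the consistency of $\lambda$ at $h$, and let $r$ have list $h_1,\dots,h_m$. By induction on $i$, we have $r\in W_\lambda(h_i)$ if and only if $r\notin S_{h_j}$ for all $j<i$. Hence the sets $S_h$ are disjoint, and the assignment $\mu$ that they form satisfies $W_\mu=W_\lambda$. Thus $\mu$ is stable.
\end{proof}

\section{Building Blocks}
\label{sec:blocks}

Fix positive integers $p<q$ and let $k=\lceil q/p\rceil$, so that
\[
k\ge2\qquad\text{and}\qquad(k-1)p<q\le kp.
\]
Residents of size $p$ are \emph{small} and residents of size $q$ are \emph{large}. For HRIC we have $p=1$ and $q=k=2$.

A gadget is a set of hospitals with their lists. Unless we say otherwise, each wire has its own small resident, whose list consists of the two ends of the wire, and we use one symbol for the wire and its resident. The symbol $L$ always denotes a new large resident that lists only the hospital being described. A gadget \emph{admits} given values on its inputs and outputs if its internal wires can be labeled so that the labeling is consistent at all of its hospitals.

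\subsection{Gates}

A \emph{gate with threshold $t$} is a hospital of capacity $tp$ with list $x_1,\dots,x_m,y$, where the $x_i$ are inputs and $y$ is an output.

\begin{lemma}
\label{lem:gate}
For any input values, a gate admits exactly one output value. This value is $1$ if and only if at least $t$ inputs have value $1$.
\end{lemma}
\begin{proof}
The unique stable choice from $W$ consists of its best $\min(t,|W|)$ members. Resident $y$ always belongs to $W$ and is ranked last.
\end{proof}

Taking $t=1$ gives an OR gate, which we call a \emph{copy gate} when $m=1$. Taking $t=m=2$ gives an AND gate.

\subsection{Source Gadget}

A \emph{source} is a hospital of capacity $kp$ with list $u,L,v$, where $u$ and $v$ are outputs.

\begin{lemma}
\label{lem:source}
The stable choices from $\{u,L,v\}$ are $\{L\}$ and $\{u,v\}$. Hence a source admits exactly the output values $(1,1)$ and $(0,0)$.
\end{lemma}
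\begin{proof}
Since $p+q>kp\ge\max(q,2p)$, these two sets are the maximal feasible sets. An exchange for $\{L\}$ must remove $L$, but only $u$ is preferred to $L$, and $p<q$. An exchange for $\{u,v\}$ must add $L$ and hence remove $u$, which violates (E1).
\end{proof}

\subsection{Core Gadgets}

A \emph{core} is a hospital with inputs $x=(x_1,\dots,x_k)$ and outputs $y=(y_1,\dots,y_k)$ that has the following properties.
\begin{enumerate}
\item[(C1)] It admits no values with $\lambda(x)=\lambda(y)$.
\item[(C2)] It admits $\lambda(x)=(0,\dots,0)$ with $\lambda(y)=(0,\dots,0,1)$.
\item[(C3)] It admits $\lambda(x)=(1,0,\dots,0)$ with $\lambda(y)=(0,\dots,0)$.
\end{enumerate}

\emph{Hospital A} has capacity $(2k-1)p$ and list
\[
x_1,\ \dots,\ x_k,\ y_1,\ \dots,\ y_{k-1},\ L,\ y_k.
\]

\begin{lemma}
\label{lem:coreA}
Hospital A is a core.
\end{lemma}
\begin{proof}
The hospital can hold $2k-1$ small residents, or $L$ and at most $k-1$ small residents. Suppose that $t$ inputs have value $1$. Then $W$ consists of $L$ and $t+k$ small residents, of which the $k$ outputs are the worst. Let $S$ be a stable choice from $W$. We prove (C1) by showing that the number of rejected outputs is not $t$.

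Case~1: $L\in S$. Then $S$ contains the best $k-1$ small residents of $W$, and the other $t+1$ are rejected. If $t<k$, all $t+1$ of them are outputs. If $t=k$, then $x_k,y_1,\dots,y_{k-1}$ are rejected. These residents are preferred to $L$ and have total size $kp\ge q$, and replacing $L$ by them gives a feasible set. This contradicts stability.

Case~2: $L\notin S$. If $t=0$, then maximality gives $S=\{y_1,\dots,y_k\}$, and $(\{L\},\{y_k\})$ is an exchange. Hence $t\ge1$. By maximality, the number of rejected small residents is $\max(0,t-k+1)$, which is less than $t$.

For (C2), choose $\{y_1,\dots,y_{k-1},L\}$. The only rejected resident is $y_k$, which is ranked last and does not fit. For (C3), choose $\{x_1,y_1,\dots,y_k\}$, which is feasible because $k+1\le2k-1$. The only rejected resident is $L$. It may displace only $y_k$, and it does not fit with the remaining $k$ small residents.
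\end{proof}

\emph{Hospital B} is defined only for $p=1$ and $q=2$. It is the hospital of capacity two in the unstable gadget of~\cite{HP}. Its list is $a,b,L,d$, where $a$, $b$, and $d$ are singles. Resident $a$ carries the input $x_1$, and resident $d$ carries the output $y_2$. Resident $b$ lists three hospitals, with this one in the middle, and carries both the input $x_2$ and the output $y_1$.

\begin{lemma}
\label{lem:coreB}
Hospital B is a core.
\end{lemma}
\begin{proof}
We consider the four values of $\lambda(x)$.

Case~1: $(0,0)$. Here $W=\{L,d\}$, and the unique stable choice is $\{L\}$. Thus $\lambda(y)=(0,1)$, which gives (C2).

Case~2: $(1,0)$. Here $b\notin W$, so $\lambda(y_1)=0$. By Lemma~\ref{lem:source}, $\{a,d\}$ is a stable choice from $W=\{a,L,d\}$, which gives (C3).

Case~3: $(0,1)$. Here $W=\{b,L,d\}$. By Lemma~\ref{lem:source}, $\lambda(y)$ is $(0,0)$ or $(1,1)$.

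Case~4: $(1,1)$. If $\lambda(y)=(1,1)$, then $b$ and $d$ are rejected, and maximality forces the choice $\{L\}$. But then $(\{a,b\},\{L\})$ is an exchange.

In every case $\lambda(y)\ne\lambda(x)$, so (C1) holds.
\end{proof}

Connecting each $y_i$ to $x_i$ through a copy gate turns a core into an instance with no stable assignment. With hospital~B, this is the instance of Hu and Plaxton. Table~\ref{tab:small} shows the instance obtained with hospital~A.

\begin{table}[ht]
\centering
\begin{tabular}{ccl@{\qquad}ccl}
\toprule
resident & size & list & hospital & capacity & list\\
\midrule
$x_1$ & 1 & $g_1,\ A$ & $A$ & 3 & $x_1,\ x_2,\ y_1,\ L,\ y_2$\\
$x_2$ & 1 & $g_2,\ A$ & $g_1$ & 1 & $y_1,\ x_1$\\
$y_1$ & 1 & $A,\ g_1$ & $g_2$ & 1 & $y_2,\ x_2$\\
$y_2$ & 1 & $A,\ g_2$ & & & \\
$L$ & 2 & $A$ & & & \\
\bottomrule
\end{tabular}
\medskip
\caption{An HRIC instance with resident lists of length at most two and no stable assignment.}
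\label{tab:small}
\end{table}

\subsection{Test Gadgets}

A test gadget has one input $z$ and no outputs. It consists of a core and gates $g_1,\dots,g_k$, where $g_i$ has $y_i$ as an input and $x_i$ as its output. In a \emph{$0$-test}, $g_k$ is an AND gate whose other input is $z$. In a \emph{$1$-test}, $g_1$ is an OR gate whose other input is $z$. All remaining gates are copy gates.

\begin{lemma}
\label{lem:test}
For $j\in\{0,1\}$, a $j$-test admits the input value $j$ and no other.
\end{lemma}
\begin{proof}
If $\lambda(z)=1-j$, then the gates force $\lambda(x)=\lambda(y)$, contrary to (C1). If $\lambda(z)=j$, then the values in (C2) for $j=0$, or in (C3) for $j=1$, are consistent at the core and at every gate.
\end{proof}

\section{NP-Hardness}
\label{sec:np}

We reduce from $(2,2)$-E3-SAT, which is NP-complete~\cite{BKS}. This is the satisfiability problem for CNF formulas with three literals per clause and with exactly two positive and two negative occurrences of each variable.

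\subsection{Variable and Clause Gadgets}

The \emph{variable gadget} has inputs $u_1,\dots,u_4$. Two OR gates and an AND gate compute $(u_1\vee u_2)\wedge(u_3\vee u_4)$, and the result enters a $0$-test. The \emph{clause gadget} has three inputs. They enter an OR gate whose output enters a $1$-test. Lemmas~\ref{lem:gate} and~\ref{lem:test} immediately give the following.

\begin{lemma}
\label{lem:varclause}
The variable gadget admits exactly those values in which $\lambda(u_1)=\lambda(u_2)=0$ or $\lambda(u_3)=\lambda(u_4)=0$. The clause gadget admits exactly those values in which some input is $1$.
\end{lemma}

\subsection{Transformation}

Given a formula $\phi$, we create a variable gadget for each variable, a clause gadget for each clause, and a source for each literal occurrence. One output of the source enters the gadget of the clause containing the occurrence. The other enters the gadget of its variable, with the positive occurrences using $u_1,u_2$ and the negative occurrences using $u_3,u_4$. Call the resulting instance $I$. For fixed $p$ and $q$, it can be constructed in polynomial time.

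\begin{lemma}
\label{lem:np}
Instance $I$ has a stable assignment if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
For the if direction, fix a satisfying truth assignment, and give both outputs of each source the truth value of its literal. By Lemmas~\ref{lem:source} and~\ref{lem:varclause}, every gadget admits these values. Lemma~\ref{lem:label} yields a stable assignment.

For the only if direction, take a labeling that is consistent everywhere. The two outputs of each source agree. Mark an occurrence if their common value is $1$. By Lemma~\ref{lem:varclause}, every clause has a marked occurrence, and no variable has marked occurrences of both signs. Making all marked literals true therefore satisfies $\phi$.
\end{proof}

Every large resident in $I$ lists one hospital. Gates have lists of length at most four and capacity at most $2p$, and sources have lists of length three and capacity $kp$. If every core is a copy of hospital~A, then small residents list two hospitals, hospital lists have length at most $2k+1$, and capacities are at most $(2k-1)p$. This proves Theorem~\ref{thm:sizes}. For $p=1$ and $q=2$, it gives hardness under the bounds $(2,5,3)$. If every core is instead a copy of hospital~B, then $I$ satisfies the bounds $(3,4,2)$. Together with Lemma~\ref{lem:member}, these two cases prove Theorem~\ref{thm:hrs}(b) and the NP-completeness claim of Theorem~\ref{thm:hric}.

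\section{$\Sig$-Hardness}
\label{sec:sigma}

We start from the following $\Sig$-complete problem~\cite{Sto,Wra}. Given a CNF formula $\phi(X,Y)$ with at most three literals per clause, is there a truth assignment to $X$ that has no extension to $Y$ satisfying $\phi$? We may assume that no clause contains a variable twice and that every variable occurs.

\subsection{Items}

We use the usual encoding of satisfiability as a subset sum problem (see~\cite{CLRS}). Our numbers have one decimal digit for each variable and one for each clause. Each literal $\ell$ is an \emph{item} whose weight $w(\ell)$ has a $1$ in the digit of its variable and in the digit of each clause containing $\ell$, and a $0$ elsewhere. Each clause also has two \emph{slack items}, whose weights have a $1$ in the digit of that clause only. The target $T$ has a $1$ in each variable digit and a $3$ in each clause digit. Our assumptions on $\phi$ imply $w(x)\ne w(\neg x)$ for each variable $x$.

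\begin{lemma}
\label{lem:items}
A set of literals can be completed by slack items to total weight $T$ if and only if it is the set of true literals of a truth assignment satisfying $\phi$.
\end{lemma}
\begin{proof}
No digit sum exceeds five, so there are no carries. The variable digits require exactly one literal per variable. A clause digit can be completed to $3$ exactly when the set contains at least one literal of that clause.
\end{proof}

\subsection{Transformation}

Each item becomes a resident whose size is its weight. We add a resident $Z$ of size $T$, a resident $z$ of size $1$, and the following hospitals.
\begin{itemize}
\item For each $x\in X$, a \emph{selector} has capacity $\max(w(x),w(\neg x))$. It lists the residents $x$ and $\neg x$, with the smaller one first.
\item Hospital $\gamma$ has capacity $T$. It lists all items in any order, followed by $Z$.
\item Hospital $\delta$ has capacity $T$ and list $Z,z$.
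\item A $0$-test, built from hospital~A with $p=1$ and $q=2$, has input $z$.
\end{itemize}
A literal over $X$ lists its selector and then $\gamma$. Every other item lists only $\gamma$. Resident $Z$ lists $\gamma$ and then $\delta$. Resident $z$ lists $\delta$ and then the AND gate of the test. The resulting instance $I$ can be constructed in polynomial time, and every resident lists at most two hospitals.

\begin{lemma}
\label{lem:selector}
A selector admits exactly the output values $(0,1)$ and $(1,0)$. The gadget formed by $\delta$ and the test admits $\lambda(Z)=0$ but not $\lambda(Z)=1$.
\end{lemma}
\begin{proof}
The maximal feasible sets of a selector are the two singletons. Both are stable: (E1) prevents the larger resident from displacing the smaller one, and (E2) prevents the reverse. At $\delta$, the unique stable choice from $\{z\}$ is $\{z\}$, and the unique stable choice from $\{Z,z\}$ is $\{Z\}$. Thus consistency at $\delta$ means $\lambda(z)=\lambda(Z)$, and Lemma~\ref{lem:test} applies.
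\end{proof}

\begin{lemma}
\label{lem:sigma}
Instance $I$ has a stable assignment if and only if some truth assignment to $X$ has no extension satisfying $\phi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:selector}, the values admitted by the selectors correspond to the truth assignments $\pi$ to $X$, where a literal is true if its wire has value $1$. For such values, $W_\lambda(\gamma)$ is the set $W_\pi$ consisting of $Z$, the literals true under $\pi$, all literals over $Y$, and all slack items. The same lemma shows that $\lambda(Z)$ must be $0$. Since $Z$ fills $\gamma$, Lemma~\ref{lem:label} now implies that $I$ has a stable assignment if and only if $\{Z\}$ is a stable choice from $W_\pi$ for some $\pi$.

An exchange for $(W_\pi,\{Z\})$ must have $R'=\{Z\}$. Condition (E1) then holds automatically, and (E2) and (E3) together say that $\Size{R}=T$. By Lemma~\ref{lem:items}, such a set $R$ exists exactly when $\pi$ has an extension satisfying $\phi$.
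\end{proof}

Lemmas~\ref{lem:member} and~\ref{lem:sigma} prove Theorem~\ref{thm:hrs}(c).

\section{Guaranteed Existence}
\label{sec:exist}

A pair $(r,h)$ with $\Size{r}>\Capy{h}$ takes part in no assignment and no exchange. We delete all such pairs from the lists, and we assume throughout this section that every singleton on a hospital's list is feasible.

\subsection{Policies}

A resident is \emph{final at $h$} if $h$ is the last hospital on its list. Suppose that $W$ starts as $F(h)$ and that other residents on the list of $h$ are added one at a time, in an arbitrary order. A \emph{policy} for $h$ is a polynomial-time procedure that maintains a stable choice from $W$, subject to one requirement: once a resident that is not final at $h$ is rejected, it stays rejected. The choice may depend on the history.

\begin{lemma}
\label{lem:da}
Given a policy for every hospital, we can find a stable assignment in polynomial time.
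\end{lemma}
\begin{proof}
Start each policy with $W(h)=F(h)$. While there is a wire $(r,h,h')$ such that $h$ rejects $r$ and $r\notin W(h')$, add $r$ to $W(h')$ and update the choice of $h'$. Each wire is used at most once. At termination, give the value $1$ to exactly the wires that were used, so that $W_\lambda(h)=W(h)$ for all $h$. If $(r,h,h')$ was used, then $r$ is not final at $h$, so $h$ still rejects $r$. If it was not used, then $h$ does not reject $r$, since the loop has ended. The labeling is thus consistent everywhere, and Lemma~\ref{lem:label} applies.
\end{proof}

A rule that selects a subset of each set $W$ is \emph{substitutable} if a resident rejected from $W$ is also rejected from every superset of $W$. A polynomial-time substitutable rule that always makes a stable choice is a policy.

We use three ways of making stable choices. The \emph{greedy rule} scans $W$ from best to worst and accepts each resident that still fits. The \emph{weight rule} gives the $i$th resident $r$ on the list the weight $\Size{r}+2^{-i}$ and selects the feasible subset of $W$ of maximum weight. This subset is unique, and it has maximum size among the feasible subsets of $W$. Finally, let $d\in W$ be the last resident on the list, and let $S\subseteq W-d$ be feasible. To \emph{append} $d$ is to select $S+d$ if this set is feasible, and $S$ otherwise.

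\begin{lemma}
\label{lem:rules}
The greedy rule and the weight rule make stable choices. Appending $d$ to a stable choice from $W-d$ gives a stable choice from $W$.
\end{lemma}
\begin{proof}
Suppose that $(R,R')$ is an exchange for the greedy choice, and let $r$ be the best member of $R$. Then $r$ does not fit with the chosen residents that precede it. None of these belongs to $R'$, so (E3) fails. For the weight rule, observe that any exchange strictly increases the total weight.

Now let $S$ be a stable choice from $W-d$. If $S+d$ is feasible and $(R,R')$ is an exchange for $(W,S+d)$, then $(R,R'-d)$ is an exchange for $(W-d,S)$, a contradiction. If $S+d$ is infeasible and $(R,R')$ is an exchange for $(W,S)$, then $d\in R$. As $d$ is last, we have $R'=\emptyset$, and (E3) fails.
\end{proof}

\subsection{Arbitrary Sizes}

We call a set of three residents on a hospital's list \emph{split} if they can be named $a,b,b'$ so that the maximal feasible subsets are $\{a\}$ and $\{b,b'\}$. In this case $a$ is strictly larger than each of $b$ and $b'$, since replacing either of them by $a$ makes $\{b,b'\}$ infeasible.

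\begin{lemma}
\label{lem:split}
Let $U$ be a set of at most three residents on the list of $h$. If $U$ is not split, then the weight rule is substitutable on the subsets of $U$.
\end{lemma}
\begin{proof}
We claim that the feasible subsets of $U$ form a matroid. Suppose that augmentation fails for feasible sets $P$ and $Q$ with $|P|<|Q|$. Singletons are feasible, so $P\ne\emptyset$. Also $Q\ne U$, since otherwise every subset is feasible. Hence $|P|=1$ and $|Q|=2$. The failure of augmentation implies that $P$ and $Q$ are disjoint and that $P$ fits with neither member of $Q$. Thus $U$ is split, a contradiction.

In a matroid with distinct positive weights, the maximum-weight independent subset of $W$ omits $r\in W$ exactly when $r$ is spanned by the heavier members of $W$. This condition persists as $W$ grows. (The use of matroids to obtain substitutable rules is standard; see Fleiner~\cite{Fle}.)
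\end{proof}

\begin{lemma}
\label{lem:three}
A hospital that lists at most three residents has a policy.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:rules} and~\ref{lem:split}, we may assume that the listed residents form a split set $\{a,b,b'\}$.

Case~1: $a$ is last. Select $W-a$, unless $W=\{a\}$, in which case select $\{a\}$. Only $a$ can be rejected, and then it neither fits nor can displace anyone.

Case~2: $a$ is not last. Select $\{a\}$ if $a\in W$, and $W$ otherwise. An exchange for $\{a\}$ must remove $a$, so (E2) requires $R=\{b,b'\}$, which violates (E1).

In both cases the choices are stable and the rule is substitutable.
\end{proof}

\begin{lemma}
\label{lem:four}
Suppose that $h$ lists four residents, each of which lists at most two hospitals. Then $h$ has a policy.
\end{lemma}
\begin{proof}
Let $d$ be the last resident and let $U$ be the set of the other three. It suffices to give a policy for the residents of $U$ under which the size of the chosen set never decreases. Indeed, we can then append $d$ to the current choice whenever $d$ is present. The result is stable by Lemma~\ref{lem:rules}, and once $d$ fails to fit, it never fits again.

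In the rest of the proof, $W\subseteq U$. If $U$ is not split, we use the weight rule, which is substitutable and always selects a set of maximum size. So let $U=\{a,b,b'\}$ be split. The stability of the choices below follows from Lemma~\ref{lem:rules} and the proof of Lemma~\ref{lem:three}.

Case~1: $a$ is last in $U$, and $b$ or $b'$ belongs to $F(h)$. Always select $W-a$, which is nonempty. The chosen set only grows, and $a$ is never chosen.

Case~2: $a$ is last in $U$, and neither $b$ nor $b'$ belongs to $F(h)$. Since their lists have length at most two, both are final at $h$. Use the weight rule. As $a$ is larger than each of $b$ and $b'$, it is rejected only when $W=U$, after which $W$ cannot change.

Case~3: $a$ is not last in $U$. Select $W$ as long as $a\notin W$. Consider the first moment at which $a\in W$, which may be the start. If $W=U$ at that moment, use the weight rule. The size does not decrease, and there are no later changes. Otherwise, select $\{a\}$ then and at all later times. The size does not decrease, because the previous choice, if any, contained at most one of $b$ and $b'$. In either event, no rejected resident is taken back.
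\end{proof}

\subsection{Singles and Couples}

In the next three lemmas, every resident on the list of $h$ has size one or two. The lists of the couples are unrestricted.

\begin{lemma}
\label{lem:final}
If every single on the list of $h$ is final at $h$, then $h$ has a policy.
\end{lemma}
\begin{proof}
Use the greedy rule. If a couple $r$ is accepted, then at least two units were free at each earlier step, so every earlier resident was accepted. Hence $r$ is accepted exactly when $r$ and all better members of $W$ form a feasible set. Once this condition fails, it continues to fail.
\end{proof}

\begin{lemma}
\label{lem:captwo}
Suppose that $\Capy{h}\le2$ and that every single on the list of $h$ lists at most two hospitals. Then $h$ has a policy.
\end{lemma}
\begin{proof}
If $\Capy{h}=1$, select the best member of $W$, if there is one. This rule is stable and substitutable. Now let $\Capy{h}=2$. Call a couple \emph{eligible} if $h$ prefers it to every single in $F(h)$. If $W$ has an eligible couple, and the best such couple $C$ is preceded by at most one single of $W$, select $\{C\}$. Otherwise, select the best two singles of $W$, or all of them if there are fewer than two.

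In the first case, no couple of $W$ precedes $C$, since such a couple would be eligible. The members of $W$ that precede $C$ thus have total size at most one, and the choice is stable.

In the second case, let $S$ be the chosen set and suppose that $(R,R')$ is an exchange. A rejected single is preceded by two chosen singles, so it cannot belong to $R$. Hence $R$ consists of one couple $D$, and $R'=S$. By (E1), no member of $S$ precedes $D$, and so no single of $W$ does. Since $F(h)\subseteq W$, the couple $D$ is eligible. No single of $W$ precedes the best eligible couple either, so the first case applies, a contradiction.

It remains to check that rejections are permanent where required. An ineligible couple is never chosen. An eligible couple in $W$ is chosen exactly when $W$ has no better couple and at most one better single. A single in $F(h)$ is chosen exactly when $W$ has no eligible couple and at most one better single. To see this, note that if $W$ has an eligible couple, then either the best one is chosen, or two singles precede it and therefore precede every single in $F(h)$. Each of these conditions, once false, remains false as $W$ grows. All other singles are final at $h$.
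\end{proof}

The last policy gives priority to larger residents, an idea used for pair-size stability in~\cite{BKLN,RM}.

\begin{lemma}
\label{lem:capthree}
If $h$ lists four residents and $\Capy{h}\ge3$, then $h$ has a policy.
\end{lemma}
\begin{proof}
Suppose first that the best three residents form a feasible set. The greedy rule then rejects only the last resident, and does so exactly when $W$ is infeasible. It is therefore substitutable.

Now suppose that the best three residents do not form a feasible set. Select as many couples of $W$ as fit, best first, and then as many singles as fit, best first. This rule is substitutable, because the room left for singles cannot increase as $W$ grows. Suppose that $(R,R')$ is an exchange for the chosen set $S$.

A rejected couple is preceded by $\lfloor\Capy{h}/2\rfloor$ chosen couples, so (E1) and (E3) exclude it from $R$. Thus $R$ consists of singles. Since a single is rejected, $S$ fills the hospital, and so $\Size{R'}=\Size{R}$. Every chosen single precedes every member of $R$, so $R'$ has no singles. Hence $R'$ contains a couple $C$, and $|R|\ge2$. As $\Capy{h}\ge3$, the set $S$ has another member $e$. The list therefore consists of $C$, $e$, and the two singles of $R$, and $\Capy{h}=2+\Size{e}$.

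The members of $R$ precede $C$, and if $e$ is a single then it precedes them. So the last resident on the list is a couple, and the other three have total size $2+\Size{e}=\Capy{h}$. This contradicts our supposition.
\end{proof}

\subsection{Completing the Classification}

A triple that is not hard satisfies at least one of the five conditions below. In each case every hospital has a policy, both for the instances of Theorem~\ref{thm:hrs} and for those of Theorem~\ref{thm:hric}.
\begin{enumerate}
\item $\eta\le3$. Use Lemma~\ref{lem:three}.
\item $c=1$. Only singles are listed, and selecting the best applicant is stable and substitutable.
\item $\rho=1$. For Theorem~\ref{thm:hrs}, every resident is final, so the greedy rule is a policy. For Theorem~\ref{thm:hric}, use Lemma~\ref{lem:final}.
\item $\rho=2$ and $c=2$. Every listed resident has size at most two, so Lemma~\ref{lem:captwo} applies.
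\item $\rho=2$ and $\eta=4$. Lemma~\ref{lem:three} covers lists of length at most three. For lists of length four, use Lemma~\ref{lem:four} for Theorem~\ref{thm:hrs}, and use Lemma~\ref{lem:captwo} or~\ref{lem:capthree}, according to the capacity, for Theorem~\ref{thm:hric}.
\end{enumerate}
Lemma~\ref{lem:da} now completes the proofs of Theorems~\ref{thm:hrs} and~\ref{thm:hric}.

\section{Unitwise-Coalition Stability}
\label{sec:unitwise}

Following Hu and Plaxton~\cite{HP}, view a resident of size $s$ as the owner of $s$ units, and rank units according to their owners. A \emph{unitwise exchange} is defined like an exchange, with (E1) replaced by the following condition: for each $i\le\Size{R'}$, the owner of the $i$th best unit of $R$ is preferred to the owner of the $i$th best unit of $R'$. Forbidding unitwise exchanges defines unitwise-coalition stability. Every exchange is a unitwise exchange. The converse is false, but the following lemma is enough for our purposes.

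\begin{lemma}
\label{lem:unit}
Suppose that $(W,S)$ has a unitwise exchange. Then it has an exchange, provided that one of the following holds:
\begin{enumerate}
\item[(a)] $|S|\le1$ or $|W\setminus S|\le1$, as is always the case when $|W|\le3$;
\item[(b)] all members of $W$ have size one or two;
\item[(c)] all members of $W$, with at most one exception, have the same size.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(R,R')$ be a unitwise exchange. Form a bipartite graph on $R\cup R'$ by joining the owners of the $i$th best units of $R$ and $R'$ for each $i\le\Size{R'}$. On every edge, the endpoint in $R$ is preferred. If an edge joins residents of equal size, then swapping them is an exchange.

Otherwise, every component is a star or a single vertex. Under (a), this holds because one side has at most one vertex. Under (b), every edge has an endpoint of size one, and that endpoint has degree one. Under (c), every edge meets the exceptional resident.

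For a component $K$, let $e(K)=\Size{K\cap R}-\Size{K\cap R'}$. The units of $K\cap R'$ are paired with distinct units of $K\cap R$, so $e(K)\ge0$ and $K\cap R\ne\emptyset$. The numbers $e(K)$ sum to $\Size{R}-\Size{R'}$, so each is at most the unused capacity. Hence $(K\cap R,K\cap R')$ satisfies (E2) and (E3). It satisfies (E1) because every member of $K\cap R$ is adjacent to every member of $K\cap R'$.
\end{proof}

\begin{theorem}
\label{thm:unit}
Theorems~\ref{thm:hrs}, \ref{thm:hric}, and~\ref{thm:sizes} also hold for unitwise-coalition stability.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unit}(b), the two notions coincide on all HRIC instances, extending the observation in~\cite{HP} for capacities at most two. This gives Theorem~\ref{thm:hric}. The membership claims of Theorems~\ref{thm:hrs} and~\ref{thm:sizes} use only the checking and enumeration arguments of Lemma~\ref{lem:member}, which are unchanged. Lemmas~\ref{lem:label} and~\ref{lem:da} do not depend on how stable choices are defined.

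For hardness, Lemma~\ref{lem:unit}(c) shows that gates, sources, cores, selectors, and $\delta$ have the same stable choices under both notions. At $\gamma$, only the stability of $\{Z\}$ matters, and Lemma~\ref{lem:unit}(a) applies.

For Theorem~\ref{thm:hrs}(a), Lemma~\ref{lem:unit} covers all choices from at most three residents and all hospitals of capacity at most two. It remains to consider the greedy rule and appending. The argument for the greedy rule is unchanged, since the best member of $R$ in a unitwise exchange precedes all of $R'$.

For appending, suppose that $(W-d,S)$ has no unitwise exchange. If $S+d$ is feasible and $(R,R')$ is a unitwise exchange for $(W,S+d)$, then $(R,R'-d)$ is one for $(W-d,S)$, because $d$ can own only the worst units of $R'$. If $S+d$ is infeasible and $(R,R')$ is a unitwise exchange for $(W,S)$, then $d\in R$, and $d$ owns none of the best $\Size{R'}$ units of $R$. If $R=\{d\}$, this forces $R'=\emptyset$, and (E3) fails. Otherwise, $(R-d,R')$ is a unitwise exchange for $(W-d,S)$. Each case is a contradiction.
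\end{proof}

\section{Concluding Remarks}

We have classified the existence problem for coalition stability and unitwise-coalition stability in HRS under all upper bounds on resident list length, hospital list length, and capacity. In each of these classes, either every instance has a stable assignment or existence is NP-hard to decide.

Course allocation contains HRS, and its blocking coalitions can be checked in polynomial time~\cite{RM}. Theorem~\ref{thm:hrs}(c) therefore shows that deciding the existence of a coalition-stable course allocation is also $\Sig$-complete when credits are written in binary. Our existence results are proved only for HRS. It would be interesting to know how far they extend to courses with several seats.

\end{document}
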